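# Primal Feasible Codes For Many Resources With Logarithmic Bandwidth

Claude

*Autonomous unpublished manuscript*

***Abstract*— A supplier prices $m$ resources over a one-way channel, observes only the total loads, and must never cause an overload. For one resource, Magnússon, Enyioha, Li and Fischione showed that this takes $\Theta(PL/\epsilon)$ one-bit iterations, where $P$ is the starting price, $L$ is the price sensitivity of demand, and $\epsilon$ is the tolerated unused capacity. This paper proves that $O(PL/\epsilon)$ iterations suffice for *any* number of resources, with only $\lceil\log_2(2m+3)\rceil$ bits per iteration. The utilities are assumed strongly concave, and a strictly safe starting price is assumed known; $P$ is its duality gap divided by its safety margin. The resources may be substitutes or complements. We then consider a normalized class with $\mu$-concave utilities, $0\le\mu\le1$, in which every resource starts with slack proportional to the number of users. For a welfare loss $\alpha\le2^{-9}$ per user and $m\ge\alpha^{-3}$, we prove that $\Theta\big(\log m/(\alpha(\mu+\alpha))\big)$ bits are necessary and sufficient; when $\mu<\alpha$, the users add a small quadratic term to their utilities. The lower bound holds even for a fully informed supplier that may cause overloads. In this regime, therefore, avoiding blackouts costs only a constant factor in communication.**

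## I. INTRODUCTION

Power grids and data networks have many capacity constraints, one for every line, link, time slot and contingency. Dual decomposition gives each constraint a price and lets the users choose their own consumption [1]. When communication is one-way, the users act on every price they hear. An infeasible iterate is then a physical overload.

Magnússon, Enyioha, Li and Fischione [2] introduced *primal feasible* (PF) codes, which exclude such overloads, and found their complexity for one resource to within two bits. Without the feasibility requirement, $\Theta(\log(1/\epsilon))$ bits suffice for one resource [3]. For several resources, gradient directions can be quantized to $O(\log m)$ bits [4], but feasibility is not maintained and the rates depend on the dimension. Turan and Alizadeh [5] maintain feasibility for scalar users and binary constraint matrices. Their method needs one sign per resource in each iteration and has regret $O(\sqrt T)$, with a constant polynomial in $m$. Turan, Hutchinson and Alizadeh [6] treat convex regions and obtain the last-iterate rate $O(\log T/T)$. They use real-valued prices, observe each user's demand, and assume Lipschitz Hessians. For a fully informed coordinator, Cummings et al. [7] solve separable convex programs with $m$ times a logarithmic number of bits.

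The feasible schemes above update all prices at once. This paper asks whether a large network can be steered safely to its optimum with far fewer bits than it has constraints.

### A. Contributions of This Work

We construct a PF-code that changes one price at a time and reaches accuracy $\epsilon$ in $O(PL/\epsilon)$ iterations, with an absolute constant (Theorem 5). It needs strongly concave utilities and a strictly safe start. It allows vector-valued users and loads of either sign, and it converges to the exact optimum at rate $O(1/t)$.

The difficulty is that raising one price may push demand onto another resource. Short steps prevent an overload, but they could drive the prices into a corner where the safe step length vanishes. Theorem 1 shows that convexity prevents this for greedy steps, whatever the number of resources.

On a normalized class with many resources, we prove matching lower bounds (Theorems 2, 3 and 6). They determine both the total number of bits and the trade-off between bandwidth and time, up to constant factors. We also give a slightly slower code that tolerates observation errors (Theorem 4). Section V applies the codes to convex capacity regions, indivisible loads and noisy channels.

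Two restrictions should be kept in mind. First, $P$ measures prices in the $1$-norm. It stays bounded when capacities are proportional to the population, but it grows with $m$ for a union of many small independent systems. Second, the bit bounds are matched only when $m$ is polynomially large in the inverse accuracy. The constants are not optimized.

Several ingredients are known. Our moves follow the Gauss–Southwell rule [8]. Logarithmic dependence on the number of constraints and sparse greedy solutions are familiar from [9], [10], where the intermediate best responses need not be feasible. The proof of Theorem 1 adapts the suffix averaging of Shamir and Zhang [11] and the level-set integration in Gehring's lemma [12]. The regularization of the users follows [7], [13].

### B. Notation and Definitions

We write $e_j$ for the $j$-th unit vector, $\mathbf 1$ for the all-ones vector, and $\lceil\cdot\rceil^+$ for the projection onto $\mathbb R^m_+$. Vector inequalities hold componentwise. A function $f$ is $\mu$-concave for a norm $\|\cdot\|$ if, for all $\theta\in[0,1]$,
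$$f(\theta x+(1-\theta)y)\ge\theta f(x)+(1-\theta)f(y)+\tfrac\mu2\theta(1-\theta)\|x-y\|^2 .$$
Differentiability is not required. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## II. PROBLEM FORMULATION AND BACKGROUND

Subsection II-A states the allocation problem and its dual. Subsection II-B describes the channel and the goal.

### A. Allocation of Many Resources and Dual Decomposition

User $i\in\{1,\dots,N\}$ chooses $x_i$ from a compact convex set $\mathcal X_i$ in a finite-dimensional space with norm $\|\cdot\|_{(i)}$. The choice places the load $A_ix_i\in\mathbb R^m$ on the resources, where $A_i$ is linear. The problem is
$$\underset{x_i\in\mathcal X_i}{\text{maximize}}\quad U(x)=\sum_{i=1}^NU_i(x_i)\qquad\text{subject to}\quad\sum_{i=1}^NA_ix_i\le C. \tag{1}$$
Its optimal value is denoted by $U^\star$.

**Assumption 1.** *(Convex) Each $U_i$ is continuous and $\mu$-concave on $\mathcal X_i$, with $\mu>0$, and $\|A_iv\|_\infty\le\|v\|_{(i)}$ for all $v$.*

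At the price vector $p$, the demand, the slack and the dual function are
$$x_i(p)=\underset{x_i\in\mathcal X_i}{\operatorname{argmax}}\ U_i(x_i)-\langle p,A_ix_i\rangle,\qquad s(p)=C-\sum_iA_ix_i(p),$$
$$D(p)=U(x(p))+\langle p,s(p)\rangle .$$
The following standard facts (cf. [13]) are proved in the Appendix.

**Proposition 1.** *Under Assumption 1, $D$ is convex, $\nabla D=s$, and with $L=N/\mu$,*
$$\|s(p)-s(q)\|_\infty\le L\|p-q\|_1. \tag{2}$$
*Moreover, $U^\star-U(x(p))\le\langle p,s(p)\rangle$ for all $p\ge0$.*

Any smaller $L$ that satisfies (2) may be used below.

**Assumption 2.** *(Safe Start) There are known $P,\sigma>0$ such that $p(0)=Pe_1$ satisfies $s(p(0))\ge\sigma\mathbf 1$ and $s_1(p(0))\le3\sigma/2$.*

Thus a base charge, for example on total energy, leaves a margin on every resource. Any price $q\ge0$, $q\ne0$, with $s(q)\ge\sigma\mathbf 1$ can be put in this form. Let $P=\langle q,s(q)\rangle/\sigma\ge\|q\|_1$, and add the redundant constraint $\langle q,\sum_iA_ix_i-C\rangle/P\le0$ as resource 1. Charging $P$ for it has the same effect as posting $q$, and its slack is then $\sigma$.

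If $\sigma>PL$, then $s(0)\ge0$ by (2), so the zero price is optimal. We therefore assume $\sigma\le PL$ throughout.

### B. Communication Model: One-Way Broadcast

Everyone knows $m$, $P$, $L$ and $\sigma$. User $i$ also knows $(\mathcal X_i,U_i,A_i)$, but need not know $C$.

**Definition 1.** *In a* code *of rate $R$, iteration $t$ consists of three steps: the users consume $x_i(p(t))$, the supplier measures $s(p(t))$, and the supplier broadcasts $R$ bits. The next price $p(t+1)\ge0$ is a fixed function of the bits sent so far.*

A message of $B$ bits can be sent over $\lceil B/R\rceil$ iterations while the price is held. In particular, all our codes can run at one bit per iteration.

**Definition 2.** *A price $p\ge0$ is $\epsilon$-accurate if $s(p)\ge0$, and $s_j(p)\le\epsilon$ whenever $p_j>0$.*

For $m=1$ and $p>0$, this is the criterion of [2]. By Proposition 1, an $\epsilon$-accurate price loses at most $\epsilon\|p\|_1$ in welfare.

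## III. HOW TO AVOID BLACKOUTS ON MANY RESOURCES?

Subsection III-A establishes the properties of greedy price moves on which our codes rest. Subsection III-B gives the lower bounds.

### A. Primal Feasible Codes and Greedy Moves

**Definition 3** (PF-Codes [2])**.** *A code is* primal feasible *if $s(p(t))\ge0$ for all $t$, on every problem that satisfies Assumptions 1 and 2.*

Fix a target slack $z>0$, and let $\Phi_z(p)=D(p)-z\|p\|_1$ for $p\ge0$. The *available directions* at $p$ are $+e_j$ for all $j$, and $-e_j$ for those $j$ with $p_j>0$. The *slope* of a direction $d$ is $\langle z\mathbf 1-s(p),d\rangle$. The *residual* $r_z(p)$ is the largest available slope, or zero if all are negative. Hence
$$s_j(p)\ge z-r_z(p)\ \text{ for all }j,\qquad s_j(p)\le z+r_z(p)\ \text{ if }p_j>0. \tag{3}$$

A *move* of length $h>0$ replaces $p$ by $p+hd\ge0$, where $d$ is available. If $d$ has slope $g$, then (2) gives
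$$\Phi_z(p)-\Phi_z(p+hd)\ge h\,(g-Lh/2). \tag{4}$$
By convexity, every $q\ge0$ satisfies
$$\Phi_z(p)-\Phi_z(q)\le\langle z\mathbf 1-s(p),q-p\rangle\le r_z(p)\|q-p\|_1. \tag{5}$$
The last step uses that $q_j<p_j$ is possible only if $p_j>0$.

The next theorem is the key property of greedy moves.

**Theorem 1.** *Let Assumption 1 hold. Let $p_0,\dots,p_T$ be linked by moves of lengths $h_u$ and slopes $g_u$, and write $r_u=r_z(p_u)$.*

*i) Suppose that $h_u=\gamma$ and $g_u\ge r_u-2\delta$ for all $u<T$, where $\delta\ge0$. Then*
$$r_u\le r_0+(2\delta+L\gamma/2)(2+\ln T)\qquad\text{for all }u<T.$$

*ii) Let $w_u=z-r_u$. Suppose that $w_0\ge z/2$, and that $g_u=r_u$ and $h_u\le w_u/(4L)$ for all $u<T$. Then $w_{u+1}\ge3w_u/4$ for all $u<T$, and*
$$\sum_{u<T}\frac{h_u}{w_u}\le\frac8z\sum_{u<T}h_u. \tag{6}$$

*Proof.* Sum (4) over the moves $a,\dots,b$, and apply (5) with $p=p_a$ and $q=p_{b+1}$. For all $0\le a\le b<T$, this gives
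$$\sum_{u=a}^bh_u\,(g_u-Lh_u/2)\le r_a\sum_{u=a}^bh_u. \tag{7}$$

i) Put $\nu=2\delta+L\gamma/2$. Fix $b<T$, and let $\bar r_a$ be the mean of $r_a,\dots,r_b$. By (7), $\bar r_a\le r_a+\nu$. For $a<b$ it follows that
$$(b-a+1)\bar r_a=r_a+(b-a)\bar r_{a+1}\ge\bar r_a-\nu+(b-a)\bar r_{a+1},$$
that is, $\bar r_{a+1}\le\bar r_a+\nu/(b-a)$. Therefore
$$r_b=\bar r_b\le\bar r_0+\nu\sum_{k=1}^b\frac1k\le r_0+\nu(2+\ln T).$$

ii) By (2), move $u$ changes each slope by at most $Lh_u$. A new direction $-e_j$ can become available only after a move along $+e_j$, and its slope before that move was $-r_u\le0$. Hence $r_{u+1}\le r_u+Lh_u$, which gives $w_{u+1}\ge3w_u/4$.

Fix $\lambda\in(0,z/2)$, and split $\{u<T:w_u<\lambda\}$ into maximal intervals of consecutive integers. Let $[a,b]$ be one of them. Since $w_0\ge z/2$, we have $a\ge1$ and $w_{a-1}\ge\lambda$, so $w_a\ge3\lambda/4$. Insert $g_u=z-w_u$ and $Lh_u/2\le w_u/8$ into (7):
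$$\frac98\sum_{u=a}^bh_uw_u\ \ge\ w_a\sum_{u=a}^bh_u\ \ge\ \frac{3\lambda}4\sum_{u=a}^bh_u .$$
Summing over the intervals yields
$$\lambda\sum_{u:\,w_u<\lambda}h_u\le\frac32\sum_{u:\,w_u<\lambda}h_uw_u. \tag{8}$$

Let $I$ and $\ell$ be the sums of $h_u/w_u$ and of $h_u$, respectively, over the moves with $w_u<z/2$. Multiply (8) by $\lambda^{-3}$ and integrate over $(0,z/2)$. For each such move,
$$\int_{w_u}^{z/2}\lambda^{-2}\,d\lambda=\frac1{w_u}-\frac2z,\qquad\int_{w_u}^{z/2}\lambda^{-3}\,d\lambda\le\frac1{2w_u^2}.$$
We obtain $I-2\ell/z\le\frac34I$, so $I\le8\ell/z$. Every other move has $h_u/w_u\le2h_u/z$, and (6) follows. $\square$

By (3), the *margin* $w_u$ is a lower bound on every slack. Inequality (6) says that its harmonic mean along the path, weighted by length, is at least $z/8$. Safe steps therefore stay long on average.

Our codes lower the target in stages. Stage $k=0,1,\dots$ has the target $z_k=(4/5)^k\sigma$, and slopes and residuals in that stage refer to $z_k$.

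**Lemma 1.** *Let Assumptions 1 and 2 hold. Consider moves starting from $p(0)$ such that*

*(a) each move of length $h$ in stage $k$ has slope at least $z_k/10+Lh/2$;*

*(b) stage $k$ ends only at a price with residual at most $z_k/5$.*

*Then the initial price $q_k$ of stage $k$ satisfies*
$$s(q_k)\ge z_k\mathbf 1,\qquad s_j(q_k)\le3z_k/2\ \text{ if }(q_k)_j>0, \tag{9}$$
*so its residual is at most $z_k/2$. All prices satisfy $\|p\|_1\le6P$, and the moves of each stage have total length at most $30P$.*

The proof is in the Appendix.

### B. Lower Bounds

We prove the lower bounds on a class with normalized parameters.

**Definition 4.** *For $\mu\in[0,1]$, let $\mathcal P(m,\mu)$ be the set of problems (1), with any known $N$, that have the following properties. Each $\mathcal X_i$ lies in a Euclidean unit ball, and the rows of $A_i$ have Euclidean norm at most one. Each $U_i$ is continuous and $\mu$-concave for the Euclidean norm. Assumption 2 holds with $P=2$ and $\sigma=N/6$; if $\mu=0$, this refers to the best responses that the users initially choose.*

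*An allocation $x$ is $\alpha$-optimal if it is feasible and $U(x)\ge U^\star-\alpha N$.*

The first bound uses the flat demand curve of [2, Theorem 2]. We restate that argument for welfare, unlimited bandwidth and randomized codes.

**Theorem 2** (Iterations)**.** *Let $\mu\in(0,1]$ and $0<\alpha<1/16$. Consider a possibly randomized code of any rate. Suppose that on every problem in $\mathcal P(m,\mu)$, with probability at least $1/2$, it causes no overload up to iteration $T$ and $x(p(T))$ is $\alpha$-optimal. Then $T\ge1/(32\alpha\mu)$.*

*Proof.* Let the users be identical, with $\mathcal X_i=[0,1]$ and load $x_i$ on resource 1, and let $C_1=N/4$. The other resources carry no load and have capacity $N$. Put $\bar x=1/4-4\alpha$, draw $\theta$ uniformly from $[3/4,1]$, and let
$$U_i(x)=2\min\{x,\bar x\}+\theta\max\{x-\bar x,0\}-\mu x^2/2 .$$
The demand at $p_1=2$ is zero, so the problem is in $\mathcal P(m,\mu)$.

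If $p_1\ge\theta-\mu\bar x$, the demand is $\min\{\bar x,\lceil2-p_1\rceil^+/\mu\}$, which does not depend on $\theta$. This allocation loses at least $2\alpha$ per user, because the marginal utility on $[0,1/4]$ is at least $1/2$. If $p_1<\theta-\mu/4$, there is an overload.

Fix the random choices of the code, and let $q(1),\dots,q(T)$ be the prices of resource 1 that it posts against the $\theta$-independent demand above. The true run agrees with this one up to and including the first price below $\theta-\mu\bar x$. Success therefore requires $\theta-\mu/4\le q(t)<\theta-\mu\bar x$ for some $t\le T$. These values of $\theta$ have measure at most $4\alpha\mu T$, so the success probability is at most $16\alpha\mu T$. $\square$

The second bound applies to much more general schemes. In a *$B$-bit protocol*, the supplier knows the whole problem and broadcasts $B$ bits. Each user then chooses $x_i$ as an arbitrary function of its own data, the message and shared randomness. Running a code of rate $R$ for $T$ iterations is an $RT$-bit protocol.

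**Theorem 3** (Bits)**.** *Let $\mu\in[0,1]$, $0<\alpha\le2^{-9}$ and $m\ge\alpha^{-3}$. If a $B$-bit protocol is $\alpha$-optimal with probability at least $1/2$ on every problem in $\mathcal P(m,\mu)$, then*
$$B\ge2^{-20}\,\frac{\log_2m}{\alpha(\mu+\alpha)} .$$
*This holds already for $N=O(m^2)$ scalar users with nonnegative loads.*

*Proof.* Define $\omega>0$ and $k$ by
$$\omega^2=\min\{1/4,\ 2\alpha/\mu\},\qquad k=\lfloor\omega^2/(1024\alpha^2)\rfloor,$$
with $\omega^2=1/4$ if $\mu=0$. Since $\omega^2\ge2\alpha$, we have $k\ge1$, and consequently
$$\frac{2^{-13}}{\alpha(\mu+\alpha)}\le k\le\frac{2^{-12}}{\alpha^2}. \tag{10}$$

*The users.* Let $J=\{2,\dots,m\}$. There is a multiset of $O(m^2)$ vectors $\xi\in\{-1,1\}^J$ whose coordinates are uniform and 4-wise independent under the uniform distribution [14]. Add the negatives of these vectors, and create one user for each vector. Write $\mathbb E$ for the average over the users. The functions $\xi_j$ are orthonormal and have mean zero.

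User $\xi$ chooses $x\in[0,1]$ and has utility $x/2-\frac\mu2(x-\frac12)^2$. Its load is $x/2$ on resource 1 and $(1-\xi_j)x/2$ on resource $j\in J$. We describe an allocation by the function $y=x-1/2$ of the user. The welfare per user is
$$\tfrac14+\tfrac12\mathbb Ey-\tfrac\mu2\mathbb Ey^2. \tag{11}$$

*The capacities.* Draw a uniformly random $k$-element set $S\subset J$. Put $Z=\sum_{j\in S}\xi_j$ and $c_j=\mathbb E[\xi_j\operatorname{sgn}Z]$, where $\operatorname{sgn}0=0$. Since $\mathbb EZ^2=k$ and $\mathbb EZ^4\le3k^2$, Hölder's inequality gives
$$\sum_{j\in S}c_j=\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt k}2 .$$
Let $S'=\{j\in S:c_j\ge1/(4\sqrt k)\}$. Then $\sum_{j\in S'}c_j\ge\sqrt k/4$. Bessel's inequality gives $\sum_jc_j^2\le1$, so $|S'|\ge k/16$ by the Cauchy–Schwarz inequality.

Set $C_1=N/4$, set $C_j=N(1/4-4\alpha)$ for $j\in S'$, and set $C_j=N/2$ otherwise. The demand at $2e_1$ is zero, so the problem is in $\mathcal P(m,\mu)$. The capacities $N/2$ can never be exceeded. The remaining constraints read
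$$\mathbb Ey\le0,\qquad\mathbb E[\xi_jy]\ge8\alpha+\mathbb Ey\quad(j\in S'). \tag{12}$$

*A good allocation reveals $S'$.* The allocation $y=\omega\operatorname{sgn}Z$ has mean zero by symmetry. It satisfies (12), because $\omega/(4\sqrt k)\ge8\alpha$. Hence $U^\star/N\ge1/4-\alpha$.

By (11), every $\alpha$-optimal $y$ therefore has $-\frac12\mathbb Ey+\frac\mu2\mathbb Ey^2\le2\alpha$, and both terms are nonnegative. Together with $|y|\le1/2$, this gives $\mathbb Ey\ge-4\alpha$ and $\mathbb Ey^2\le2\omega^2$. By (12) and Bessel's inequality, the set $H(y)=\{j\in J:\mathbb E[\xi_jy]\ge4\alpha\}$ satisfies
$$S'\subseteq H(y),\qquad|H(y)|\le\frac{2\omega^2}{16\alpha^2}\le256k .$$

*Counting.* Let $v=\lceil k/16\rceil$. For a fixed set $H$ with $|H|\le256k$,
$$\Pr\big[|S\cap H|\ge v\big]\le\binom kv\Big(\frac{256k}{m-1}\Big)^v\le\Big(\frac{2^{14}k}{m-1}\Big)^v\le m^{-2v/9}.$$
The second step uses $\binom kv\le(16e)^v$. The last uses $2^{14}k\le4m^{2/3}$, which follows from (10), and $m\ge2^{27}$.

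The users' data do not depend on $S$. Once the shared randomness is fixed, the protocol can thus produce at most $2^B$ allocations. Hence $1/2\le2^Bm^{-2v/9}$, and
$$B\ge\tfrac29v\log_2m-1\ge\tfrac16v\log_2m\ge\tfrac1{96}k\log_2m .$$
The claim follows from (10). $\square$

## IV. PRIMAL FEASIBLE CODES WITH LOGARITHMIC BANDWIDTH

Subsection IV-A gives a code with a fixed step that tolerates errors. Subsection IV-B gives a code with a varying step that attains the lower bounds. In both, only the supplier keeps track of the target $z$, which starts at $\sigma$. Ties are broken arbitrarily.

### A. Coding scheme 1: A Time-Invariant Step

Suppose that the supplier observes a vector $\hat s(t)$ with $\|\hat s(t)-s(p(t))\|_\infty\le\delta$. Let $\hat r$ be the residual computed from $\hat s(t)$. Fix an accuracy $\epsilon$ and a step $\gamma$ such that $P/\gamma$ is a positive integer. In each iteration, the supplier applies the first rule that fits.

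> **FIXED-STEP CODE** ($2m+1$ symbols)
>
> (A) If $z\le\epsilon/2$, send HOLD.
>
> (B) If $\hat r\le z/5-\delta$, replace $z$ by $4z/5$ and send HOLD.
>
> (C) Otherwise send an available direction $d$ of largest observed slope. The users replace $p$ by $p+\gamma d$.

All prices are multiples of $\gamma$, so they remain nonnegative.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le\sigma$, and suppose that*
$$(2\delta+L\gamma/2)\big(2+\ln(30P/\gamma)\big)\le\epsilon/8. \tag{13}$$
*Then $s(p(t))\ge0$, $\hat s(t)\ge0$ and $\|p(t)\|_1\le6P$ for all $t$. The price is constant and $\epsilon$-accurate after at most $(1+30P/\gamma)\lceil\log_{5/4}(2\sigma/\epsilon)\rceil$ iterations.*

*With $n=PL/\epsilon$, one can satisfy (13) with $\delta=\Theta(\epsilon/\log(2n))$ and obtain $O(n\log^2(2n))$ iterations.*

*Proof.* Consider a stage with $z>\epsilon/2$. By (13), $2\delta+L\gamma/2\le\epsilon/40<z/20$. The observed and true slopes differ by at most $\delta$, and so do the residuals. Each move therefore has true slope
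$$g\ge\hat r-\delta\ge\max\{r-2\delta,\ z/5-2\delta\},$$
where $r$ is the true residual. This verifies condition (a) of Lemma 1, and rule (B) verifies condition (b).

By Lemma 1, the stage starts with $r\le z/2$ and has at most $30P/\gamma$ moves. Theorem 1-i) and (13) give $r\le z/2+\epsilon/8\le3z/4$ at each price from which a move is made. The last price of the stage has $r\le z/5$. By (3), every slack is at least $z/4>\epsilon/8\ge\delta$. This proves both feasibility claims.

After $\lceil\log_{5/4}(2\sigma/\epsilon)\rceil$ stages we have $z\le\epsilon/2$. The price then stops changing, and it is $\epsilon$-accurate by (9).

For the last claim, take $P/\gamma=\lceil cn\ln(2n)\rceil$ and $\delta=\epsilon/(c\ln(2n))$. The left side of (13) is then $O(\epsilon\ln c/c)$, so (13) holds for a large absolute constant $c$. Finally, $\sigma/\epsilon\le n$. $\square$

### B. Coding scheme 2: A Time-Varying Step

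We now assume exact measurements and tie the step to the margin. The users store $p$ and a step $\gamma$, initially $\gamma=\sigma/(8L)$. In each iteration, the supplier computes $r=r_z(p)$ and $w=z-r$, and applies the first rule that fits.

> **ADAPTIVE-STEP CODE** ($2m+3$ symbols)
>
> (A) If $r\le z/5$, replace $z$ by $4z/5$ and send HOLD.
>
> (B) If $\gamma>w/(4L)$, send HALVE. The users halve $\gamma$.
>
> (C) If $\gamma\le w/(8L)$, send DOUBLE. The users double $\gamma$.
>
> (D) Otherwise send an available direction $d$ of largest slope. The users replace $p$ by $\lceil p+\gamma d\rceil^+$.

Rule (D) either raises the price of the resource with the least slack, or lowers the price of the priced resource with the most slack. The code does not need to know the desired accuracy.

**Theorem 5.** *Under Assumptions 1 and 2, the adaptive-step code is a PF-code of rate $\lceil\log_2(2m+3)\rceil$. Let $\kappa=1.2\cdot10^5$. For every $\epsilon>0$, the price $p(t)$ is $\epsilon$-accurate for all $t\ge\kappa PL/\epsilon$. Moreover, for all $t\ge1$,*
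$$\frac\mu2\sum_i\|x_i(p(t))-x_i^\star\|_{(i)}^2\le U^\star-U(x(p(t)))\le\frac{6\kappa P^2L}t, \tag{14}$$
*where $x^\star$ is the solution of (1).*

*Proof. Feasibility.* A move has slope $r>z/5$ and length $h\le\gamma\le w/(4L)$. Since $w<4z/5$, we have $Lh/2<z/10$. Lemma 1 therefore applies, and each stage starts with $w\ge z/2$. By Theorem 1-ii), $w$ stays positive throughout the stage. By (3), all slacks are positive, and the slacks of priced resources are below $2z$. The code is thus PF.

Let $K$ be the first index with $z_K\le\epsilon/2$. From stage $K$ on, every price is $\epsilon$-accurate. It remains to count the iterations in stages $0,\dots,K-1$, and we may assume $K\ge1$. The counts below hold for every finite initial part of these stages, so they also show that the stages end.

Put $n=PL/\epsilon$. Since $z_{K-1}>\epsilon/2$ and $z_k\le\sigma\le PL$,
$$1\le K\le\sum_{k<K}\frac{PL}{z_k}\le2n\sum_{i\ge0}(4/5)^i=10n. \tag{15}$$

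*Moves.* Call a move *full* if its length is $\gamma$. A full move has $h/w>1/(8L)$, because rule (C) did not apply. By (6) and Lemma 1, stage $k$ contains at most
$$8L\cdot\frac8{z_k}\cdot30P=\frac{1920PL}{z_k}$$
full moves. By (15), their total number is $F\le19200n$.

Every other move sets a positive price to zero. One price is positive initially, and a price becomes positive only through a full move. The total number of moves is therefore $M\le2F+1$.

*Changes of step.* Let $\rho=4L\gamma/w$ and $\psi=\max\{0,\lceil\log_2\rho\rceil\}$. Initially $\psi=0$. The rules act on $\psi$ as follows.

- HALVE lowers $\psi$ by one, and DOUBLE leaves it at zero.
- A move multiplies $\rho$ by at most $4/3$, so it raises $\psi$ by at most one.
- A change of stage replaces a margin of at most $z$ by one of at least $2z/5$, so it raises $\psi$ by at most two.

Hence HALVE is sent at most $M+2K$ times. We always have $\gamma\le\sigma/(4L)$, which is twice the initial step. Hence DOUBLE is sent at most $M+2K+1$ times.

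Adding the $K$ HOLD symbols, the number of iterations is at most
$$3M+5K+1\le6F+5K+4\le115290\,n<\kappa n .$$

*Welfare.* Take $\epsilon=\kappa PL/t$. Proposition 1 and $\|p(t)\|_1\le6P$ give the right inequality in (14). The left inequality follows from $\mu$-concavity, since $x(p(t))$ is feasible and $x^\star$ is optimal. $\square$

## V. CONSEQUENCES

### A. Matching Bounds

**Theorem 6.** *Let $0<\alpha\le2^{-9}$ and $m\ge\alpha^{-3}$, and consider the class $\mathcal P(m,\mu)$.*

*i) For $\mu\in[0,1]$, the number of bits needed to guarantee an $\alpha$-optimal allocation is*
$$\Theta\Big(\frac{\log m}{\alpha(\mu+\alpha)}\Big).$$
*The lower bound holds for all protocols. The upper bound is attained at one bit per iteration, with no overload at any time. If $\mu<\alpha$, it requires the users to respond with slightly regularized utilities.*

*ii) For $\mu\in[\alpha,1]$ and every rate $R\ge1$, the number of iterations that PF-codes need is*
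$$\Theta\Big(\frac1{\alpha\mu}\Big(1+\frac{\log m}R\Big)\Big).$$

*Proof.* The lower bounds are Theorems 2 and 3.

If $\mu\ge\alpha$, apply (14) with $P=2$ and $L=N/\mu$. Then $O(1/(\alpha\mu))$ symbols suffice, and each takes $\lceil\log_2(2m+3)/R\rceil$ iterations.

If $\mu<\alpha$, let user $i$ subtract $\frac\alpha8\|x_i-x_i^0\|_2^2$ from its utility, where $x_i^0$ is its initial best response. The new utility is $(\mu+\alpha/4)$-concave. Its unique best response to $p(0)$ is $x_i^0$, so Assumption 2 still holds. The total utility of any allocation decreases by between $0$ and $\alpha N/2$. By (14), $O(1/\alpha^2)$ symbols solve the new problem to within $\alpha N/2$. $\square$

Part i) includes linear programs, which need $\Theta(\alpha^{-2}\log m)$ bits. Part ii) shows that bandwidth beyond order $\log m$ improves the time by only a constant factor. For smaller $m$ and $\mu\ge\alpha$, Theorems 2 and 5 leave a gap of a factor $O(\log(2m))$ at one bit per iteration, which we do not close.

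Theorem 6 is consistent with the $\Omega(m)$ bound of [7] for matching. There each capacity is only a $1/m$ fraction of the population.

### B. Convex Capacity Regions

Since $m$ does not appear in (14), there may be infinitely many constraints.

**Corollary 1.** *Replace the constraint in (1) by $\sum_iA_ix_i\in\mathcal K$, where $\mathcal K$ is a known compact convex set. Let the utilities be as in Assumption 1, with $\|A_iv\|_2\le\|v\|_{(i)}$. Suppose that a known price $\pi_0\ne0$ induces a total load $y_0$ whose Euclidean $\sigma$-ball lies in $\mathcal K$. Put $P=\max_{y\in\mathcal K}\langle\pi_0,y-y_0\rangle/\sigma$, and assume $\sigma\le PL$. Then a supplier that posts real price vectors and measures only the total load can keep it in $\mathcal K$ at all times and achieve (14).*

*Proof.* Describe $\mathcal K$ by its supporting half-spaces with unit normals. Add the supporting half-space with normal $\pi_0/P$ as resource 1. Since $P\ge\|\pi_0\|_2$, Assumptions 1 and 2 hold. Run the adaptive-step code, posting the price-weighted sum of the normals. The largest slope is attained by compactness.

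Fix $t$. Keep resource 1 and, for each iteration up to $t$, the constraint that attains the largest slope. The run so far is also a run of the code on this finite problem, with the same residuals. The margin is therefore positive, and the load is in $\mathcal K$. The finite problem has optimal value at least $U^\star$, so the welfare bound follows from Theorem 5. The distance bound follows as before. $\square$

This improves the last-iterate rate $O(\log T/T)$ of [6] to $O(1/T)$, and it needs no differentiability of the utilities.

### C. Indivisible Loads and Noisy Channels

In Theorem 4, $\hat s(t)$ may be the actual slack of a population that deviates from the nominal demand. Fix parameters as in that theorem with $\delta>0$. Let $T$ be its iteration bound, and let $\beta\in(0,1)$.

**Corollary 2.** *i) Let each user have at most $Q$ options, with arbitrary values and with loads in $[-1,1]^m$. In each iteration, let it independently draw an option with probability proportional to $\exp((\text{value}-\text{payment})/\mu)$. Suppose that the mean loads satisfy Assumption 2, and that $\delta^2\ge2N\ln(2m(T+1)/\beta)$. Then, with probability at least $1-\beta$, no overload occurs up to iteration $T$, and a draw at the final price has expected total value within $6P\epsilon+\mu N\ln Q$ of the best feasible assignment.*

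*ii) Let Assumptions 1 and 2 hold, with $\|A_ix_i\|_\infty\le1$ on $\mathcal X_i$. Let each user listen through a binary symmetric channel with a fixed crossover probability below $1/2$. Then $O(\log(2mNT/(\beta\delta)))$ channel uses per symbol suffice, with a constant depending on the channel, for the following to hold with probability at least $1-\beta$: no overload occurs, and all but $\delta/2$ users end at the same $\epsilon$-accurate price.*

*Proof.* i) The choice probabilities are the best response on the simplex when $U_i$ is the expected value plus $\mu$ times the entropy. This utility is $\mu$-concave for the $1$-norm, by Pinsker's inequality, so Assumption 1 holds. By Hoeffding's inequality, a given load in a given iteration deviates from its mean by more than $\delta$ with probability at most $2e^{-\delta^2/(2N)}$. Take a union bound and apply Theorem 4. The entropy terms sum to between $0$ and $\mu N\ln Q$.

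ii) Below capacity, block codes have exponentially small maximal error probability [15]. The stated length therefore gives error probability at most $\beta\delta/(2NT)$ per user and symbol. Let the users stop listening after $T$ symbols. By Markov's inequality, with probability at least $1-\beta$, fewer than $\delta/2$ users ever decode wrongly. Each of them changes each load by at most $2$, so Theorem 4 applies. $\square$

When $\delta$ is a fixed fraction of $N$, the overhead in part ii) has no further dependence on the size of the population.

## APPENDIX

*Proof of Proposition 1.* Let $\Delta=x_i(p)-x_i(q)$. Each of $x_i(p)$ and $x_i(q)$ maximizes a $\mu$-concave function. Adding the two resulting growth inequalities gives
$$\mu\|\Delta\|_{(i)}^2\le\langle q-p,A_i\Delta\rangle\le\|p-q\|_1\|\Delta\|_{(i)} .$$
Hence $\|A_i\Delta\|_\infty\le\|p-q\|_1/\mu$, and summing over $i$ proves (2).

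We have $D(p)=\max_x\{U(x)+\langle p,C-\sum_iA_ix_i\rangle\}$. Thus $D$ is convex, and $s(p)$ is a subgradient at $p$. Since $s$ is continuous, it is the gradient. The last claim is weak duality, $U^\star\le D(p)$. ∎

*Proof of Lemma 1.* For $k=0$, (9) is Assumption 2. For later stages, it follows from (b) and (3), since $4z_k/5=z_{k+1}$ and $6z_k/5=3z_{k+1}/2$.

Suppose that stage $k$ has reached the price $p$ after moves of total length $\ell$. By (a), (4), (5) and (9),
$$\frac{z_k\ell}{10}\le\Phi_{z_k}(q_k)-\Phi_{z_k}(p)\le\langle s(q_k)-z_k\mathbf 1,\,q_k-p\rangle\le\frac{z_k}2\|q_k\|_1 .$$
The last step drops the term $\langle s(q_k)-z_k\mathbf 1,p\rangle\ge0$. Thus $\ell\le5\|q_k\|_1$, and it suffices to prove $\|p\|_1\le6P$. In stage 0, this is immediate, because $\|q_0\|_1=P$ and the stage has total length $\ell_0\le5P$.

For the later stages, let $G(p)=D(p)-U(x(p(0)))$. The maximum formula for $D$ gives
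$$G(p)\ge\langle p,s(p(0))\rangle\ge\sigma\|p\|_1\qquad(p\ge0).$$
For $k\ge1$, define
$$V_k(p)=\frac{G(p)-z_k\|p\|_1}{\sigma-z_k}\ \ge\ \|p\|_1 .$$
By (a) and (4), $V_k$ does not increase during stage $k$. The identity
$$(\sigma-z_{k+1})V_{k+1}(p)=(\sigma-z_k)V_k(p)+(z_k-z_{k+1})\|p\|_1$$
shows that $V_{k+1}\le V_k$. Every price after stage 0 therefore has norm at most $V_1(q_1)$.

Finally, $G(q_0)-\sigma\|q_0\|_1=Ps_1(p(0))-\sigma P\le\sigma P/2$. During stage 0, the quantity $G(p)-\sigma\|p\|_1$ decreases by at least $\sigma\ell_0/10$, while $\|p\|_1$ grows by at most $\ell_0$. Hence
$$\frac\sigma5V_1(q_1)\le\frac{\sigma P}2-\frac{\sigma\ell_0}{10}+\frac\sigma5(P+\ell_0)\le\frac{6\sigma P}5 ,$$
and $V_1(q_1)\le6P$. ∎

## REFERENCES

[1] S. Low and D. Lapsley, "Optimization flow control, I: Basic algorithm and convergence," *IEEE/ACM Transactions on Networking*, vol. 7, no. 6, 1999.

[2] S. Magnússon, C. Enyioha, N. Li, and C. Fischione, "Practical coding schemes for bandwidth limited one-way communication resource allocation," in *IEEE Conference on Decision and Control*, 2016.

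[3] S. Magnússon, C. Enyioha, N. Li, C. Fischione, and V. Tarokh, "Communication complexity of dual decomposition methods for distributed resource allocation optimization," *IEEE Journal of Selected Topics in Signal Processing*, vol. 12, no. 4, 2018.

[4] S. Magnússon, C. Enyioha, N. Li, C. Fischione, and V. Tarokh, "Convergence of limited communication gradient methods," *IEEE Transactions on Automatic Control*, vol. 63, no. 5, 2018.

[5] B. Turan and M. Alizadeh, "Safe dual gradient method for network utility maximization problems," arXiv:2208.04446, 2022.

[6] B. Turan, S. Hutchinson, and M. Alizadeh, "A safe first-order method for pricing-based resource allocation in safety-critical networks," arXiv:2310.03808, 2023.

[7] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, "Coordination complexity: Small information coordinating large populations," in *Innovations in Theoretical Computer Science*, 2016, arXiv:1508.03735.

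[8] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke, "Coordinate descent converges faster with the Gauss-Southwell rule than random selection," in *International Conference on Machine Learning*, 2015.

[9] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory of Computing*, vol. 8, 2012.

[10] K. L. Clarkson, "Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm," *ACM Transactions on Algorithms*, vol. 6, no. 4, 2010.

[11] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *International Conference on Machine Learning*, 2013.

[12] F. W. Gehring, "The $L^p$-integrability of the partial derivatives of a quasiconformal mapping," *Acta Mathematica*, vol. 130, 1973.

[13] Y. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, vol. 103, 2005.

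[14] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *Journal of Algorithms*, vol. 7, no. 4, 1986.

[15] R. G. Gallager, *Information Theory and Reliable Communication*. New York: Wiley, 1968.
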